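# ADAPTIVE ENCODING OF HIDDEN MARKOV PROCESSES WITHOUT IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hidden Markov Models, singular models, maximum-likelihood estimation, adaptive encoding, strong approximation, order selection

## Abstract

We determine the almost sure performance of the adaptive maximum-likelihood code for finite Hidden Markov Models when the true parameter may be unidentifiable, have singular Fisher information, or lie on the boundary. To first order the total loss is $\frac d2\log N$, where $d$ is the statistical dimension of a tangent cone and need not be an integer. We identify the loss up to an almost surely convergent term, and deduce a central limit theorem and a law of the iterated logarithm. We also show that comparing adaptive code lengths selects the number of states consistently.

## 1 Introduction

An adaptive code encodes each symbol using the maximum-likelihood (ML) estimate computed from the preceding symbols. Its length is Rissanen's predictive stochastic complexity [22], see also [14]. For Hidden Markov Models (HMMs) with $p$ parameters, Gerencsér and Molnár-Sáska [15, Theorem 5.1] found that the loss $s_n$ in code length satisfies

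$$Es_n=\frac{p}{2n}(1+o(1)),\qquad \frac1{\log N}\sum_{n=1}^Ns_n\to\frac p2\quad\text{a.s.}\tag{1}$$

Their argument needs a consistent parameter estimate and an invertible Fisher information matrix. Both fail when the model has more states than the source, a case that cannot be avoided in model selection.

Our main result, Theorem 5.1, removes both assumptions. It shows that (1) holds with $p$ replaced by a real number $d$, and it gives a power rate in the mean formula. It also determines $\sum s_n$ up to a convergent term. There are exactly two regimes. If the tangent cone of the model is a linear space, the deviation from $\frac d2\log N$ is $O(\log\log N)$. Otherwise it is asymptotically normal, of order $\sqrt{\log N}$. Theorem 5.2 gives four-parameter models for which $d$ takes every value in $(2,\infty)$. Theorem 5.3 shows that $d$ increases strictly with the number of states, which yields consistent order selection without a penalty term.

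Tangent cones in likelihood theory go back to Chernoff [8]; see [10] for semialgebraic models and [9] for cones of limiting scores. For independent observations, Gaussian-supremum formulas for the mean loss of the ML estimate in singular models appear in [2], [24]. The name statistical dimension is taken from [3]. Misspecification is another known cause of a changed constant in (1), see [16].

For HMMs, Gassiat and Keribin [13] showed that the overfitted likelihood ratio can diverge. Han, Jiang and Wu [17] found the minimax prediction risk up to constant factors. Penalized order estimators are studied in [12] and, under identifiability and nonsingularity, in [11]. Consistency of the predictive criterion for autoregressions is proved in [19]. We know of no earlier almost sure limit or fluctuation theorem for the adaptive code of a singular HMM.

## 2 Hidden Markov Models

The state space is $\{1,\dots,k\}$, and the read-out space $\mathcal Y$ is finite with $|\mathcal Y|\ge2$. A parameter is a triple $\theta=(Q,b,\nu)$, consisting of a transition matrix, read-out probabilities $b^i(y)$, and an invariant distribution of $Q$. For a word $w=y_1^n=y_1\dots y_n$ put

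$$A_\theta(y)=\mathrm{diag}(b^i(y))\,Q,\qquad A_\theta(w)=A_\theta(y_1)\cdots A_\theta(y_n),\qquad P_\theta(w)=\nu^TA_\theta(w)\mathbf 1 .$$

The predictive probability is $g_\theta(y_1^n)=P_\theta(y_1^n)/P_\theta(y_1^{n-1})$.

**Definition 2.1** *A model class $\Theta$ is obtained from a compact semialgebraic set of pairs $(Q,b)$ with $b^i(y)\ge\delta>0$, by attaching to each pair all invariant distributions of $Q$. The class is primitive if all its transition matrices are primitive.*

The observations come from a stationary process $(Y_n)_{n\in\mathbb Z}$ with law $P_*=P_{\theta^*}$. Our assumption on it is the following.

**Condition (P)** *We have $\theta^*\in\Theta$, and every $\theta\in\Theta$ with $P_\theta=P_*$ has a primitive transition matrix.*

This holds for **every** $\theta^*$ in a primitive class. It also holds with no constraint on $Q$ if $Q^*>0$ and $\theta^*$ is identifiable up to relabelling of the states.

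Write $\mathcal F_n=\sigma(Y_1^n)$, $g_*=g_{\theta^*}$, and

$$h_\theta=\frac{g_\theta}{g_*}-1,\qquad \ell_n(\theta)=\log\frac{P_\theta(Y_1^n)}{P_*(Y_1^n)}=\sum_{i=1}^n\log(1+h_\theta(Y_1^i)).$$

Note that $\delta\le1+h_\theta\le1/\delta$. The ML estimate $\hat\theta_n=\hat\theta_n(Y_1^n)$ is any maximizer of $\ell_n$ over $\Theta$. Positive constants $c,C$ may depend on $\Theta$ and $\theta^*$, and may change from line to line.

In a primitive class there is $\tau<1$ such that, uniformly in $\theta$,

$$c\le\frac{P_\theta(vw)}{P_\theta(v)P_\theta(w)}\le C,\qquad \|A_\theta(w)\|\le CP_\theta(w),\qquad \|\wedge^2A_\theta(w)\|\le C\tau^{|w|}P_\theta(w)^2.\tag{2}$$

Here $\wedge^2$ is the matrix of $2\times2$ minors. Indeed, by compactness the entries of $\nu$, and those of $A_\theta(w)$ for $|w|=k^2$, are bounded below. Every coordinate of $A_\theta(w)\mathbf 1$ is therefore comparable to $P_\theta(w)$, which gives the first two assertions. By Birkhoff's contraction theorem [23, Chapter 3], the cross-ratios of the entries of $A_\theta(w)$ are $1+O(\tau^{|w|})$ for $|w|\ge k^2$. This gives the third.

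Since $(Q^{*n})_{ij}/\nu^*_j\to1$ geometrically, we may also assume

$$|P(B\cap B')-P(B)P(B')|\le C\tau^nP(B)P(B')\tag{3}$$

for $n\ge1$, $B\in\sigma(Y_i:i\le0)$ and $B'\in\sigma(Y_i:i\ge n)$.

**Lemma 2.1** *Let $Q^*$ be primitive, and let $\Theta'$ be a model class with $P_\theta\ne P_*$ for all $\theta\in\Theta'$. Then $P(\max_{\Theta'}\ell_n\ge-cn)\le Ce^{-cn}$ for some $c,C>0$.*

**Proof:** Fix a pair $(Q,b)$ of the class, and let $P^i$ be its output law from the initial state $i$. The chain eventually enters a closed irreducible set. Hence, under $P^i$, the word frequencies converge to those of one of finitely many laws $P_\theta$ with $\theta\in\Theta'$. Thus $P^i\perp P_*$, and $\sum_{|w|=m}(P^i(w)P_*(w))^{1/2}\to0$.

Choose $m$ and a neighbourhood $O$ of $(Q,b)$ such that $\bar P(w)=\sup_O\max_iP^i(w)$ satisfies

$$\sum_{|w|=m}(C\bar P(w)P_*(w))^{1/2}\le\tfrac12,$$

where $C$ is the constant in (2) for $P_*$. Since $\bar P(vw)\le\bar P(v)\bar P(w)$, we get $E(\bar P(Y_1^n)/P_*(Y_1^n))^{1/2}=O(2^{-n/m})$. Markov's inequality and a finite cover finish the proof. ∎

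**From here to the end of Section 4, $\Theta$ is primitive and contains $\theta^*$.** For a real function $f$ on nonempty words define

$$|f|_L=\max_{|w|\le L}|f(w)|,\qquad \|f\|_\rho=\sup_w|f(w)|+\sup_{a\in\mathcal Y,\,w}\rho^{-|w|}|f(aw)-f(w)| .$$

We have $\|ff'\|_\rho\le\|f\|_\rho\|f'\|_\rho$.

The next result takes the place of a nonsingular Fisher information matrix. It says that a linear combination of predictors forgets the past exponentially fast relative to its own size, however much cancellation occurs. A related bound for two-state models close to independence is given in [1].

**Proposition 2.1** *There are $L$, $\rho<1$ and $C$ such that $\|f\|_\rho\le C|f|_L$ for every $f=\sum_{j=1}^5c_jg_{\theta_j}$ with $c_j\in\mathbb R$ and $\theta_j\in\Theta$.*

**Proof:** For $k=1$ the function $f$ depends only on the last letter, so let $k\ge2$. Write $P_j,A_j$ for $P_{\theta_j},A_{\theta_j}$. Fix letters $a,y$. For a possibly empty word $w$ set

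$$\Phi(w)=\big(f(awy)-f(wy)\big)\prod_jP_j(aw)P_j(w),\qquad \phi(w)=\prod_jP_j(w)^2 .$$

The difference $g_{\theta_j}(awy)-g_{\theta_j}(wy)$ has denominator $P_j(aw)P_j(w)$ and numerator

$$\det\left[\begin{pmatrix}\nu_j^TA_j(a)\\ \nu_j^T\end{pmatrix}A_j(w)\,\big(A_j(y)\mathbf 1,\ \mathbf 1\big)\right].$$

By the Cauchy–Binet formula, $\Phi(w)=\xi^TM(w)\eta$, where $\xi,\eta$ do not depend on $w$ and

$$M(w)=\bigoplus_j\Big(\wedge^2A_j(w)\otimes\bigotimes_{i\ne j}A_i(w)^{\otimes2}\Big).$$

The matrices $M(w)$ do not involve the $c_j$, and $M(vw)=M(v)M(w)$. By (2), $\|M(w)\|\le C\tau^{|w|}\phi(w)$ in operator norm, and $\phi(vw)\ge c_0\phi(v)\phi(w)$ for some $c_0>0$.

Choose an even $q$ with $|\mathcal Y|\tau^q<1$, and put

$$K=\sum_{|v|=l}(c_0\phi(v))^{-q}M(v)^{\otimes q}.$$

The size $s$ of this matrix does not depend on $l$, and $\|K\|\le(C/c_0)^q(|\mathcal Y|\tau^q)^l$. Fix $l$ so large that $(1+\|K\|)^s\le3/2$ for all choices of the $\theta_j$. For a word $v_0$ with $|v_0|<l$ let

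$$x_m=\sum_{|v_1|=\dots=|v_m|=l}\left(\frac{\Phi(v_0v_1\cdots v_m)}{\prod_{i=1}^mc_0\phi(v_i)}\right)^q=(\xi^TM(v_0))^{\otimes q}K^m\eta^{\otimes q}.$$

The absolute values of the non-leading coefficients of the characteristic polynomial of $K$ sum to at most $1/2$. The Cayley–Hamilton theorem gives $x_{m+s}\le\frac12\max(x_m,\dots,x_{m+s-1})$. With $L=sl+1$ it follows that

$$x_m\le2^{-\lfloor m/s\rfloor}\max_{i<s}x_i\le C2^{-m/s}|f|_L^q .$$

All summands of $x_m$ are nonnegative. For $w=v_0\cdots v_m$ we have $\prod_jP_j(aw)P_j(w)\ge c\prod_{i=1}^mc_0\phi(v_i)$. Hence

$$|f(awy)-f(wy)|\le Cx_m^{1/q}\le C\rho^{|w|}|f|_L,\qquad \rho=2^{-1/(qsl)} .$$

Summing these differences bounds $\sup|f|$ as well. ∎

Let $\mathcal D$ be the set of pointwise limits of sequences of functions $ah_\theta+a'h_{\theta'}$, with $a,a'\in\mathbb R$. A combination of four functions $h_\theta$ is a combination of five predictors divided by $g_*$, and $\|1/g_*\|_\rho<\infty$. Passing to pointwise limits, we obtain

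$$|f-f'|_L\le\|f-f'\|_\rho\le C|f-f'|_L\qquad(f,f'\in\mathcal D).\tag{4}$$

In particular, for some $D$ and all $\varepsilon\le1$, the unit ball of $\mathcal D$ is covered by $C\varepsilon^{-D}$ balls of $\|\cdot\|_\rho$-radius $\varepsilon$. Every $f\in\mathcal D$ also satisfies

$$E(f(Y_1^n)\mid\mathcal F_{n-1})=0.\tag{5}$$

## 3 Tangent cones and Gaussian processes

A function with $\|f\|_\rho<\infty$ extends continuously to left-infinite sequences. Put

$$\mu(f)=Ef(Y_{-\infty}^0),\qquad\langle f,f'\rangle=\mu(ff'),\qquad\|f\|^2=\mu(f^2).$$

**Definition 3.1** *The tangent cone $T$ is the set of pointwise limits of sequences $h_{\theta_i}/t_i$, where $\theta_i\in\Theta$ and $t_i\downarrow0$.*

The set $\mathcal D$ contains $T-T$ and all functions $ah_\theta-u$ with $u\in T$. The cone $T$ need not be convex, and its span may be infinite-dimensional.

**Lemma 3.1** *(i) There is $\alpha\in(0,1]$ such that, with distances taken in $\|\cdot\|_\rho$,*

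$$\mathrm{dist}(h_\theta,T)\le C\|h_\theta\|_\rho^{1+\alpha},\qquad \mathrm{dist}(u,\{h_\theta:\theta\in\Theta\})\le C\|u\|_\rho^{1+\alpha}\quad(u\in T).$$

*(ii) For each word $w$, we have $|u(w)|\le C_w\|u\|$ on the span of $T$.*

*(iii) We have $\|f\|\le\|f\|_\rho\le C\|f\|$ for $f\in T-T$ and for $f=h_\theta$.*

**Proof:** (i) Restrict all functions to words of length at most $L$. The $h_\theta$ become a compact semialgebraic set $V\ni0$. By (4), restriction is a bi-Lipschitz map of $T$ onto the tangent cone $V_0$ of $V$ at $0$, which is closed and semialgebraic. In particular, the closed balls of $T$ are compact.

A bounded semialgebraic function of $t>0$ has a limit at $0$, and approaches it at a power rate [6, Chapter 2]. Apply this to

$$e_1(t)=\sup_{x\in V,\,|x|\le t}\frac{\mathrm{dist}(x,V_0)}t,\qquad e_2(t)=\sup_{x\in V_0,\,|x|\le1}\frac{\mathrm{dist}(tx,V)}t .$$

Compactness and the definition of $V_0$ give $e_1(t)\to0$. For fixed $x\in V_0$, the semialgebraic function $\mathrm{dist}(tx,V)/t$ has lower limit $0$, hence limit $0$. It is 1-Lipschitz in $x$, so $e_2(t)\to0$. Thus $e_1+e_2=O(t^\alpha)$, and (4) gives the claim.

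(ii) Put $\bar u(y_1^m)=\sum_{i\le m}u(y_1^i)$. The convergence $h_{\theta_i}/t_i\to u$ is equivalent to

$$(P_{\theta_i}/P_*-1)/t_i\to\bar u\quad\text{on every word.}\tag{6}$$

Stationarity gives $\sum_{|v|=n}P_\theta(vw)=P_\theta(w)$. Hence, for $|w|=m$,

$$\bar u(w)=\sum_{i=1-n}^mE\big(u(Y_{1-n}^i)\mid Y_1^m=w\big).$$

This identity extends linearly to the span of $T$. Each $u(Y_{1-n}^i)$ has mean zero, so by (3) a term with $i\le0$ is bounded by $C\tau^{|i|}E|u(Y_{1-n}^i)|$. Each other term is bounded by $E|u(Y_{1-n}^i)|/P_*(w)$. Letting $n\to\infty$ gives $|\bar u(w)|\le C_w\|u\|$. Taking differences proves (ii).

(iii) For $T-T$ this follows from (ii) and (4). By (i) it then holds for $h_\theta$ whenever $\|h_\theta\|_\rho$ is small enough. By (4), $\theta\mapsto h_\theta$ is continuous in $\|\cdot\|_\rho$. By compactness it remains to show that $\|h_\theta\|=0$ implies $h_\theta=0$.

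In that case $h_\theta$ vanishes on all left-infinite sequences, since $P_*$ has full support. So $|h_\theta(w)|\le C\rho^{|w|}$, and therefore $P_\theta\le CP_*$. As $P_\theta$ is stationary and $P_*$ is ergodic, $P_\theta=P_*$. ∎

Let $H$ be the Hilbert space completion of the span of $T$. For a linear functional $z$ on this span put

$$|z|_T=\sup_{u\in T,\,\|u\|\le1}|z(u)|,\qquad |z|_*=\sup_{f\in T-T,\,\|f\|\le1}|z(f)| .$$

Identify $e\in H$ with $\langle e,\cdot\rangle$, and let $\mathbb B$ be the completion of $H$ in $|\cdot|_*$. The unit ball of $T-T$ has polynomial covering numbers. By Dudley's entropy theorem [21, Chapter 11], there is a centred Gaussian vector $Z$ in $\mathbb B$ with $EZ(u)Z(v)=\langle u,v\rangle$. Its Cameron–Martin space is $H$, its support is $\mathbb B$, and $|Z|_*$ has Gaussian tails [7]. By a Brownian motion $(W_t)$ we mean the $\mathbb B$-valued one with $W_1$ distributed as $Z$.

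For $|z|_*<\infty$ define

$$\Lambda(z,u)=z(u)-\tfrac12\|u\|^2,\qquad F(z)=\max_{u\in T}\Lambda(z,u)=\tfrac12\Big(\max_{u\in T,\,\|u\|\le1}z(u)\Big)^2 .$$

Let $\Pi(z)$ be a maximizer of $\Lambda(z,\cdot)$, chosen measurably on $\mathbb B$. Since $T$ is a cone,

$$\|\Pi(z)\|^2=2F(z)\le|z|_T^2,\qquad|F(z)-F(z')|\le|z-z'|_T(|z|_T+|z'|_T).\tag{7}$$

**Definition 3.2** *Let $F_m$ be the component of $F(Z)$ in the $m$-th Wiener chaos. Put*

$$d=2EF(Z),\qquad\sigma^2=\sum_{m\ge1}\frac{(m-2)^2}{m}\,EF_m^2 .$$

*We call $d$ the statistical dimension of $T$.*

As in [15], a family of random variables is *M-bounded* if it is bounded in every $L^q$, $q<\infty$, and $\xi_n=O_M(a_n)$ means that $\xi_n/a_n$ is M-bounded. We call $(\xi_j)$ *small* if it is M-bounded and $E|\xi_j|=O(j^{-\beta})$ for some $\beta>0$, uniformly in any further index. By Hölder's inequality, all moments of a small family decay at power rates, and its product with an M-bounded family is small.

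The map $\Pi$ can be discontinuous, but it is stable on average.

**Lemma 3.2** *The maximizer of $\Lambda(Z,\cdot)$ is a.s. unique. Let each $Z_j$ have the law of $Z$, and let $v_j\in T$ be random with $\|v_j\|$ M-bounded. If $F(Z_j)-\Lambda(Z_j,v_j)$ is small, then so is $\|v_j-\Pi(Z_j)\|_\rho$.*

**Proof:** Let $\mathcal A_\eta(z)=\{u\in T:\Lambda(z,u)\ge F(z)-\eta\}$, for $0<\eta\le1$. If $u,v\in\mathcal A_\eta(z)$, $e\in H$ and $t>0$, then

$$t\langle e,u-v\rangle\le F(z+te)+F(z-te)-2F(z)+2\eta .$$

By the Cameron–Martin formula, $EF(Z+te)=E[F(Z)\exp(tZ(e)-t^2\|e\|^2/2)]$. This is smooth in $t$, so the second difference above has mean $O(t^2)$ at $z=Z$.

Take $t=\sqrt\eta$, and let $e$ run through the finitely many vectors that represent the evaluations $u\mapsto u(w)$, $|w|\le L$. These exist by Lemma 3.1(ii). By (4),

$$E\,\mathrm{diam}_\rho\,\mathcal A_\eta(Z)\le C\sqrt\eta .$$

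This proves uniqueness. Next, $\xi_j=\|v_j-\Pi(Z_j)\|_\rho$ is M-bounded, and Markov's inequality gives $E\min(\xi_j,1)\le C\sqrt\eta+Cj^{-\beta}/\eta$. Take $\eta=j^{-\beta/2}$ and use $\xi_j\le(1+\xi_j)\min(\xi_j,1)$. ∎

The Gaussian counterpart of the total loss is

$$R^W_N=\frac12\int_1^N\|\Pi(W_t/t)\|^2\,dt-\int_1^N\langle\Pi(W_t/t),dW_t\rangle .\tag{8}$$

**Proposition 3.1** *We have $\sigma^2\le d$, and $(R^W_N-\frac d2\log N)/\sqrt{\log N}$ converges in law to $\mathcal N(0,\sigma^2)$. For either sign,*

$$\limsup_{N\to\infty}\frac{\pm(R^W_N-\frac d2\log N)}{\sqrt{2\log N\log\log\log N}}=\sigma\quad\text{a.s.}$$

*Moreover, $\sigma=0$ if and only if $T$ is a linear space. In that case $d=\dim T$ and*

$$R^W_N=\frac d2\log N+\frac{\|W_1\|^2}2-\frac{\|W_N\|^2}{2N}.\tag{9}$$

**Proof:** The process $U_s=e^{-s/2}W_{e^s}$ is a stationary ergodic Ornstein–Uhlenbeck process. It satisfies $dU_s=-\frac12U_s\,ds+dB_s$, with the Brownian motion $B_s=\int_1^{e^s}t^{-1/2}dW_t$.

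The function $\sqrt{2F}$ is 1-Lipschitz along $H$, so $F$ belongs to the Gaussian Sobolev space $\mathbb D^{1,2}$ [7, Chapter 5]. Wherever the maximizer is unique, the derivative of the maximum $F$ along $H$ is $\nabla F=\Pi$. Thus $\sum_m mEF_m^2=E\|\Pi(Z)\|^2=d$, which gives $\sigma^2\le d$. A change of time in (8) gives

$$R^W_{e^r}=\int_0^rF(U_s)\,ds-\int_0^r\langle\nabla F(U_s),dB_s\rangle .$$

We use the classical martingale decomposition of an additive functional. Itô's formula for Hermite polynomials, followed by $L^2$ approximation, yields

$$F_m(U_r)-F_m(U_0)=-\frac m2\int_0^rF_m(U_s)\,ds+\int_0^r\langle\nabla F_m(U_s),dB_s\rangle .$$

With $G=\sum_{m\ge1}(2/m)F_m$ it follows that

$$R^W_{e^r}=\frac d2r+G(U_0)-G(U_r)+M_r,\qquad M_r=\int_0^r\langle\nabla(G-F)(U_s),dB_s\rangle .\tag{10}$$

Mehler's formula gives

$$G(z)=\int_0^\infty E\big[F(e^{-s/2}z+\sqrt{1-e^{-s}}\,Z)-F(Z)\big]\,ds,$$

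so $|G(z)|\le C(1+|z|_*^2)$ by (7). The variables $\sup_{i\le s\le i+1}|U_s|_*$ are identically distributed with Gaussian tails. By the Borel–Cantelli lemma, $G(U_{\log N})=O(\log\log N)$ a.s.

By the ergodic theorem, $\langle M\rangle_r/r\to E\|\nabla(G-F)(Z)\|^2=\sigma^2$ a.s. Both limit theorems follow on writing $M$ as a time-changed real Brownian motion.

If $T$ is linear, it is finite-dimensional because its balls are compact. Then $F(z)=\|z\|^2/2$, $d=\dim T$, $G=F-d/2$ and $\sigma=0$, and (10) becomes (9).

Conversely, let $\sigma=0$. Then $F=d/2+F_2$, so $\Pi(Z)=\nabla F_2(Z)$ is a centred Gaussian vector in $H$. Its support is a linear space contained in $T$. For $u\in T$ and $v=\Pi(z)$,

$$0\le\Lambda(z,v)-\Lambda(z,u)=(z-u)(v-u)-\tfrac12\|v-u\|^2,$$

so $\|\Pi(z)-u\|\le2|z-u|_*$. Since $Z$ has full support, every $u\in T$ lies in the support of $\Pi(Z)$. Hence $T$ is linear. ∎

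## 4 Estimation of singular Hidden Markov Models

Write $S_{m,n}(f)=\sum_{m<i\le n}f(Y_1^i)$ and $S_n=S_{0,n}$. There is $\gamma<1$ such that

$$|E(f(Y_1^n)\mid\mathcal F_m)-\mu(f)|\le C\gamma^{n-m}\|f\|_\rho\qquad(0\le m\le n,\ n\ge1).\tag{11}$$

This is trivial if $n-m\le1$. Otherwise, replace the argument of $f$ by its last $\lfloor(n-m)/2\rfloor$ letters and use (3).

**Lemma 4.1** *There are random variables $\Gamma_{m,n}$ with $P(\Gamma_{m,n}>x)\le Ce^{-cx^2}$ such that, for all $f\in\mathcal D$,*

$$|S_{m,n}(f)|\le\Gamma_{m,n}\sqrt{n-m}\,\|f\|_\rho,\qquad\big|S_{m,n}(f^2)-(n-m)\|f\|^2\big|\le\Gamma_{m,n}\sqrt{n-m}\,\|f\|_\rho^2 .$$

**Proof:** For $\|f\|_\rho<\infty$ let $\xi(f)=S_{m,n}(f)-(n-m)\mu(f)$. By (11), the initial value and the increments of the martingale $E(\xi(f)\mid\mathcal F_i)$, $m\le i\le n$, are bounded by $C\|f\|_\rho$. By Azuma's inequality, the linear process $\xi(f)/\sqrt{n-m}$ has sub-Gaussian increments for $\|\cdot\|_\rho$.

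The unit ball of $\mathcal D$ and the set of squares of its elements have polynomial covering numbers. By chaining [21, Chapter 11], the supremum over these two sets has Gaussian tails. Conclude by homogeneity, noting that $\mu=0$ on $\mathcal D$. ∎

The parameter estimate need not converge, so we study $\hat h_n=h_{\hat\theta_n}$ instead.

**Theorem 4.1** *We have $P(\sqrt n\|\hat h_n\|_\rho>x)\le Ce^{-cx^2}$. There are $\mathcal F_n$-measurable $v_n\in T$ with*

$$\|\sqrt n\,\hat h_n-v_n\|_\rho=O_M(n^{-\alpha/2}),\qquad F(S_n/\sqrt n)-\Lambda(S_n/\sqrt n,v_n)=O_M(n^{-\alpha/2}).$$

**Proof:** On the range of the $h_\theta$ we have $\log(1+x)\le x-cx^2$. Also, $\|h_\theta\|_\rho$ is bounded. Lemmas 4.1 and 3.1(iii) give

$$0\le\ell_n(\hat\theta_n)\le C\Gamma_{0,n}\sqrt n\,\|\hat h_n\|_\rho-cn\|\hat h_n\|_\rho^2 ,$$

which proves the tail bound.

Suppose that random $\theta\in\Theta$ and $u\in T$ satisfy $\|u\|_\rho=O_M(1)$ and $\|\sqrt nh_\theta-u\|_\rho=O_M(n^{-\alpha/2})$. Taylor's formula and Lemma 4.1 then give

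$$\ell_n(\theta)=S_n(h_\theta)-\tfrac12S_n(h_\theta^2)+O_M(n^{-1/2})=\Lambda(S_n/\sqrt n,u)+O_M(n^{-\alpha/2}).$$

Lemma 3.1(i) supplies one such pair of the form $(\hat\theta_n,v_n)$. It supplies another with $u=\Pi(S_n/\sqrt n)$, whose norm is M-bounded by (7) and Lemma 4.1. Compare the two using $\ell_n(\hat\theta_n)\ge\ell_n(\theta)$. ∎

We now couple $S_n$ with a Brownian motion, block by block, following the method of Berkes and Philipp [5]. Let $\omega_0,\omega_1,\dots$ be independent uniform variables, independent of $(Y_n)$. For an integer $\kappa\ge2$ put $n_j=j^\kappa$ and $l_j=n_{j+1}-n_j$, $j\ge1$.

**Theorem 4.2** *If $\kappa$ is large enough, there is a Brownian motion $W$ such that $(W_t)_{t\le n_j}$ is a function of $Y_1^{n_j},\omega_0,\dots,\omega_{j-1}$, and*

$$\Delta_j=l_j^{-1/2}\big|S_{n_j,n_{j+1}}-(W_{n_{j+1}}-W_{n_j})\big|_T$$

*is M-bounded with $E\Delta_j\le Cj^{-2}$.*

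**Proof:** Fix $j$ and write $l=l_j$. Take a $j^{-2}$-net $u_1,\dots,u_K$ of the unit ball of $T$, with $K\le Cj^{2D}$. Put $\xi=l^{-1/2}(S_{n_j,n_{j+1}}(u_a))_{a\le K}$ and $\Sigma=(\langle u_a,u_{a'}\rangle)$.

Cut the block into $O(l^{2/3})$ pieces with lengths of order $l^{1/3}$. Consider the contribution to $\xi$ of a piece of length $m$, conditionally on the observations before it. Its mean is zero by (5). Its covariance is $m\Sigma/l+O(1/l)$ entrywise, by (5) and (11). Its coordinates have third absolute moments $O((m/l)^{3/2})=O(1/l)$, by Azuma's inequality.

Let all second and third partial derivatives of $\psi:\mathbb R^K\to\mathbb R$ be bounded by $B$. Following Lindeberg, replace the contributions one at a time, last first, by independent $\mathcal N(0,m\Sigma/l)$ vectors. By Taylor's formula each replacement costs at most $CBK^3/l$. So, with $\zeta\sim\mathcal N(0,\Sigma)$,

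$$|E(\psi(\xi)\mid\mathcal F_{n_j})-E\psi(\zeta)|\le CBK^3l^{-1/3}.$$

Convolving a 1-Lipschitz function with $\mathcal N(0,s^2I)$, $s\le1$, changes it by at most $s\sqrt K$ and gives $B\le Cs^{-2}$. Take $s=l^{-1/9}$. By Kantorovich duality, for every value of $Y_1^{n_j}$ the conditional law of $\xi$ can be coupled with that of $\zeta$ at mean distance at most $CK^3l^{-1/9}$. For large $\kappa$ this is $O(j^{-2})$.

Use $\omega_j$ to draw $\zeta$ given $\xi$ from this coupling. Use it also to draw a Brownian path on $[0,l]$, conditionally on its endpoint taking the value $\sqrt l\,\zeta_a$ at each $u_a$. Given $Y_1^{n_j},\omega_0,\dots,\omega_{j-1}$, this path has the Brownian law. Concatenating these paths, after an initial path on $[0,1]$ drawn from $\omega_0$, therefore gives a Brownian motion $W$.

Passing from the net to the unit ball adds at most

$$j^{-2}l^{-1/2}\big(|S_{n_j,n_{j+1}}|_*+|W_{n_{j+1}}-W_{n_j}|_*\big)=O_M(j^{-2})$$

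to $\Delta_j$, by Lemma 4.1. The same lemma shows that $\Delta_j$ is M-bounded. ∎

## 5 Encoding of singular Hidden Markov Models

With $\hat\theta_0$ arbitrary, the loss of the adaptive code is

$$s_n=-\log g_{\hat\theta_{n-1}}(Y_1^n)+\log g_*(Y_1^n),\qquad R_N=\sum_{n=1}^Ns_n .$$

We first reduce Condition (P) to the primitive case. The pairs $(Q,b)$ that represent $P_*$ form a compact set. Cover it by finitely many open balls whose closures contain only pairs with primitive $Q$. Let $\Theta_0$ be the part of $\Theta$ over the closed balls. This is a primitive class. It has the same cone $T$ as $\Theta$, because $h_{\theta_i}\to0$ forces every limit point of $(\theta_i)$ to represent $P_*$. Thus $d$, $\sigma$ and $R^W$ are defined under (P).

Apply Lemma 2.1 outside the open balls. It gives $P(\hat\theta_n\notin\Theta_0)\le Ce^{-cn}$. On this event replace $\hat\theta_n$ by a maximizer over $\Theta_0$. Since $|s_n|\le\log(1/\delta)$, the means $Es_n$ change by exponentially small amounts, and almost surely only finitely many $s_n$ change.

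**Theorem 5.1** *Let $\Theta$ be a model class satisfying Condition (P).*

*(a) For some $\beta>0$,*

$$Es_n=\frac d{2n}+O(n^{-1-\beta}).$$

*(b) On an extension of the probability space there is a Brownian motion $W$ such that $R_N-R_N^W$ converges almost surely to a finite limit.*

*(c) Almost surely $R_N/\log N\to d/2$. Furthermore,*

$$\frac{R_N-\frac d2\log N}{\sqrt{\log N}}\Rightarrow\mathcal N(0,\sigma^2),\qquad\limsup_{N\to\infty}\frac{\pm(R_N-\frac d2\log N)}{\sqrt{2\log N\log\log\log N}}=\sigma\quad\text{a.s.}$$

*(d) We have $\sigma=0$ if and only if $T$ is a linear space. In that case $d=\dim T$, and $R_N-\frac d2\log N$ is a.s. bounded above. If also $d\ge1$, then*

$$\liminf_{N\to\infty}\frac{R_N-\frac d2\log N}{\log\log N}=-1\quad\text{a.s.}$$

**Proof:** By the reduction above we may assume that $\Theta$ is primitive. Take $W$ from Theorem 4.2. Let $\mathcal G_n$ be generated by $\mathcal F_n$ and all the $\omega_i$. By independence, (5) and (11) remain true for this filtration. Put

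$$Z_j=W_{n_j}/\sqrt{n_j},\qquad f_j=\Pi(Z_j)/\sqrt{n_j}.$$

Then $f_j$ is $\mathcal G_{n_j}$-measurable, $\|f_j\|_\rho=O_M(n_j^{-1/2})$, and $E\|f_j\|^2=d/n_j$. Below, $\beta>0$ may decrease from line to line.

*Step 1: freezing the estimate.* Let $n_j\le n\le n_{j+2}$, so that $n-n_j=O(n_j/j)$. By Lemma 4.1 and Theorem 4.2, $|S_n/\sqrt n-Z_j|_T$ is M-bounded, with mean at most

$$Cj^{-1/2}+n_j^{-1/2}\Big(C+\sum_{1\le i<j}\sqrt{l_i}\,E\Delta_i\Big)=O(j^{-1/2}).$$

By (7) and Theorem 4.1, $F(Z_j)-\Lambda(Z_j,v_n)$ is therefore small, and Lemma 3.2 applies. The same argument works with $W_t/\sqrt t$ and its maximizer in place of $S_n/\sqrt n$ and $v_n$. For $n,t\in[n_j,n_{j+2}]$ we obtain

$$E\|\hat h_n-f_j\|_\rho^2\le Cn^{-1-\beta},\qquad E\|\Pi(W_t/t)-f_j\|^2\le Ct^{-1-\beta}.\tag{12}$$

Since $s_{n+1}=-\log(1+\hat h_n(Y_1^{n+1}))$, Taylor's formula, Theorem 4.1 and (12) give

$$s_{n+1}=-\hat h_n(Y_1^{n+1})+\tfrac12f_j(Y_1^{n+1})^2+r_{n,j},\qquad E|r_{n,j}|\le Cn^{-1-\beta}.\tag{13}$$

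*Step 2: the mean.* Choose $j$ with $n_{j+1}\le n<n_{j+2}$. The first term of (13) has mean zero. Conditioning on $\mathcal G_{n_j}$ and using (11), we get

$$Ef_j(Y_1^{n+1})^2=\frac d{n_j}+O(\gamma^{l_j})=\frac dn+O(n^{-1-1/\kappa}).$$

This proves (a).

*Step 3: the sum.* Now choose $j$ with $n_j\le n<n_{j+1}$, and put

$$\tilde s_{n+1}=-f_j(Y_1^{n+1})+\tfrac12f_j(Y_1^{n+1})^2 .$$

The variables $(f_j-\hat h_n)(Y_1^{n+1})$ are martingale differences, with summable variances by (12). Together with (13), this shows that $\sum_n(s_{n+1}-\tilde s_{n+1})$ converges a.s.

Likewise, replace $\Pi(W_t/t)$ in (8) by $f_j$ on $[n_j,n_{j+1})$. By (12), this changes $R^W_N$ by an $L^2$-bounded martingale and an absolutely convergent integral. So this change also converges a.s.

The contributions of block $j$ to the two modified processes are

$$-S_{n_j,n_{j+1}}(f_j)+\tfrac12S_{n_j,n_{j+1}}(f_j^2)\quad\text{and}\quad-(W_{n_{j+1}}-W_{n_j})(f_j)+\tfrac12l_j\|f_j\|^2 .$$

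They differ by at most

$$\sqrt{l_j/n_j}\,\Delta_j\|\Pi(Z_j)\|+\Gamma_{n_j,n_{j+1}}\sqrt{l_j}\,\|f_j\|_\rho^2 .$$

By the Cauchy–Schwarz inequality,

$$E\big(\Delta_j\|\Pi(Z_j)\|\big)\le(E\Delta_j)^{1/2}\big(E\Delta_j\|\Pi(Z_j)\|^2\big)^{1/2}=O(1/j).$$

The absolute block differences thus have means $O(j^{-3/2})$, and are a.s. summable. At time $N$, the last incomplete block contributes $O_M(N^{-1/(2\kappa)})$ to either process. This tends to zero a.s. by the Borel–Cantelli lemma, which proves (b).

Parts (c) and (d) follow from (b) and Proposition 3.1. For the lower limit in (d), apply the law of the iterated logarithm for finite-dimensional Brownian motion to (9). ∎

**Remark 5.1** Let $\theta^*$ be an interior point with $Q^*>0$, identifiable up to relabelling, and with nonsingular Fisher information. Then the $p$ partial derivatives of $h_\theta$ at $\theta^*$ are linearly independent, and $T$ is their span. So $d=p$, we recover (1), and (a), (b), (d) sharpen it.

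Next we compute $d$ in a singular case. The Gaussian process that appears is familiar from overfitted ARMA(1,1) models [18].

**Theorem 5.2** *Let $(Y_n)$ be fair coin tossing on $\{-1,1\}$. Let $\Theta$ consist of all two-state models with $Q_{ij}\ge\varepsilon$ and $b^i(y)\ge\delta$, where $\varepsilon,\delta\in(0,\frac12)$. Then $\sigma>0$ and*

$$d=1+E\Big(\sup_{0<|\lambda|\le1-2\varepsilon}\mathrm{sgn}(\lambda)\,\Xi(\lambda)\Big)^2,\qquad\Xi(\lambda)=\sqrt{1-\lambda^2}\sum_{i\ge1}\lambda^{i-1}\zeta_i ,$$

*where the $\zeta_i$ are independent standard normal variables. As $\varepsilon$ varies, $d$ takes every value in $(2,\infty)$. As $\varepsilon\to0$, we have $d\sim2\log\log(1/\varepsilon)$.*

**Proof:** Let $\lambda=1-Q_{12}-Q_{21}$, $m=E_\theta Y_1$, $\chi(i)=\sum_yy\,b^i(y)-m$, and $v=\sum_i\nu_i\chi(i)^2$. Then $Q\chi=\lambda\chi$ and $\chi^2=v+\eta\chi$, where $\eta=\chi(1)+\chi(2)=O(\sqrt v)$.

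Let $x_n$ be the conditional mean under $\theta$ of $\chi$ at the $n$-th state, given $y_1^{n-1}$. Then $x_1=0$, and Bayes' formula gives

$$h_\theta(y_1^n)=y_n(m+x_n),\qquad x_{n+1}=\lambda\,\frac{x_n+y_n(v+(m+\eta)x_n)}{1+y_n(m+x_n)} .$$

Suppose that $h_\theta/t\to u$ along a sequence with $t\downarrow0$. Words of length one and two show that $m/t\to a$ and $\lambda v/t\to a'$ for some $a,a'$. In particular $\lambda\eta\to0$. Pass to a subsequence on which $\lambda$ converges, and keep the name $\lambda$ for its limit. Induction on $n$ gives

$$u(y_1^n)=y_n\Big(a+a'\sum_{i=1}^{n-1}\lambda^{i-1}y_{n-i}\Big),\qquad|\lambda|\le1-2\varepsilon,\quad a'\lambda\ge0 .$$

Conversely, every such function lies in $T$. For $\lambda\ne0$ take a symmetric $Q$, $m=ta$ and $v=ta'/\lambda$. For $\lambda=0$ use that $T$ is closed.

The variables $Y_0$ and $Y_0Y_{-i}$, $i\ge1$, are orthonormal, which gives the formula for $d$. The span of $T$ is infinite-dimensional, so $T$ is not linear and $\sigma>0$.

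By dominated convergence, $d$ is continuous in $\varepsilon$ and tends to $1+E\zeta_1^2=2$ as $\varepsilon\uparrow\frac12$. The process $\Xi(\tanh s)$ is stationary with covariance $1/\cosh(s-s')$. Its maximum over an interval of length $r$ is $(1+o(1))\sqrt{2\log r}$ in probability [20, Chapter 8]. Each sign of $\lambda$ gives an interval of length $r=\frac12\log\frac{1-\varepsilon}\varepsilon$. The supremum has variance at most $1$ by the Gaussian Poincaré inequality, so $d\sim2\log r$. ∎

Finally we turn to model selection. Fix $0<\varepsilon\le1/|\mathcal Y|$. Let $\Theta_k$ be the class of $k$-state models whose transition and read-out probabilities are all at least $\varepsilon3^{-k}$.

**Theorem 5.3** *Suppose that $P_*$ is represented in some $\Theta_k$, and let $k_0$ be the least such $k$. Then the statistical dimensions of these classes at $P_*$ satisfy*

$$d_{k_0}<d_{k_0+1}<d_{k_0+2}<\cdots .$$

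*For any fixed $\bar k\ge k_0$, almost surely and for all large $N$, the class $\Theta_{k_0}$ gives a strictly shorter adaptive code for $Y_1^N$ than every other $\Theta_k$ with $k\le\bar k$.*

**Proof:** Fix a nonzero function $\varphi$ on $\mathcal Y$ with sum zero. For $\theta\in\Theta_k$, $|\lambda|\le1/3$ and sufficiently small $t\ge0$, define $\theta[\lambda,t]\in\Theta_{k+1}$ by giving state 1 a sign. The sign is uniform on entry from another state. It is kept with probability $(1+\lambda)/2$ on a transition from 1 to 1. The two signed states have read-outs $b^1\pm\sqrt t\,\varphi$.

Given the unsigned path, the signs have a symmetric law. Two signs $r$ steps apart have correlation $\lambda^r$ within one sojourn in state 1, and zero otherwise. Expanding in $\sqrt t$ gives, for each word $w$ and uniformly in $\theta$,

$$P_{\theta[\lambda,t]}(w)=P_\theta(w)+t\sum_{r\ge1}\lambda^rJ_{\theta,r}(w)+O(t^2).$$

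Here $J_{\theta,r}(w)$ is continuous in $\theta$ and vanishes for $|w|\le r$, while

$$J_{\theta,r}(y_0\dots y_r)=\nu_1Q_{11}^r\,\varphi(y_0)b^1(y_1)\cdots b^1(y_{r-1})\varphi(y_r).$$

The functions $J_{\theta,r}$, $r\ge1$, are therefore linearly independent.

Let $k\ge k_0$, and let $T_k$ be the cone of $\Theta_k$. Taking $t=0$ shows that $T_k\subset T_{k+1}$. Let $u=\lim h_{\theta_i}/t_i\in T_k$, where we may assume $\theta_i\to\theta_0$. Apply (6) to $\theta_i[\lambda,at_i]$. This gives

$$u+av_\lambda\in T_{k+1}\quad(a\ge0),\qquad\text{where}\quad\bar v_\lambda=\sum_{r\ge1}\lambda^rJ_{\theta_0,r}/P_* .\tag{14}$$

The $v_\lambda$ span an infinite-dimensional space. Otherwise the span of the $\bar v_\lambda$ would be finite-dimensional, hence closed under pointwise limits, and differentiation in $\lambda$ would put every $J_{\theta_0,r}/P_*$ in it.

Suppose that $T_{k+1}=T_k$. By the proof of Lemma 3.1, $T_k$ is bi-Lipschitz equivalent to a semialgebraic set. Such a set has a nonempty relatively open subset that is a smooth manifold [6, Chapter 9]. So a relatively open part of $T_k$ is the image of an open Euclidean set under a bi-Lipschitz map $\Psi$ into $H$.

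By Rademacher's theorem for Hilbert-valued maps [4, Chapter 6], $\Psi$ is differentiable at some point $x$. Apply (14) to $u=\Psi(x)$. As $a\downarrow0$ we have $u+av_\lambda=\Psi(x_a)$ with $|x_a-x|=O(a)$. Thus every $v_\lambda$ lies in the finite-dimensional range of the derivative of $\Psi$ at $x$, a contradiction.

Hence there is $u\in T_{k+1}\setminus T_k$. On the space $\mathbb B$ of the larger cone, the function

$$z\mapsto\max_{T_{k+1}}\Lambda(z,\cdot)-\max_{T_k}\Lambda(z,\cdot)$$

is continuous and nonnegative. At $z=u$ it equals $\frac12\inf_{v\in T_k}\|u-v\|^2>0$. Since $Z$ has full support, $d_{k+1}>d_k$. Theorem 5.1(c) now excludes every $k$ with $k_0<k\le\bar k$.

For $k<k_0$, sum the inequalities

$$\ell_{n+1}(\hat\theta_{n+1})\ge\ell_{n+1}(\hat\theta_n)=\ell_n(\hat\theta_n)-s_{n+1}.$$

This gives $R_N\ge-\ell_N(\hat\theta_N)$. By Lemma 2.1, almost surely $R_N\ge cN$ for all large $N$, whereas the loss for $\Theta_{k_0}$ is $O(\log N)$. ∎

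**Remark 5.2** The likelihood used throughout is the stationary one. The almost sure statements also hold if the source starts from any other state distribution, since its law is then dominated by a multiple of $P_*$. Condition (P) excludes overfitted classes with unrestricted transition matrices, and we make no claim about them. Theorem 5.2 shows that $d$ can tend to infinity as the restriction is relaxed.
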